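\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{What Distributed Policy Evaluation Can Achieve\\ with Almost No Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Olshevsky showed that a single final average suffices for distributed TD(0) when the agents all observe the same state, or all run independent copies of one Markov chain. We consider agents that each observe part of the state of a coupled system. Under structural assumptions on the possible transitions and on the overlap between views, we find the exact asymptotic mean-square error that arbitrary interactive protocols can achieve with $T$ samples and $o(T)$ bits. One-shot averaging comes arbitrarily close to it with $O(\log T)$ bits. Thus no sublinear amount of communication improves on almost none.

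For a trajectory with unknown dynamics, this error equals the centralized error exactly when the TD update direction is a sum of locally observable terms and a telescoping term. Otherwise, matching the centralized error takes $\Omega(T)$ bits. In the latter case, which includes value decomposition, the two standard sampling models are exponentially far apart. With i.i.d.\ transitions, even the rate $1/T$ requires $\Omega(T)$ bits. Along a trajectory, $O(\log T)$ bits give that rate for almost every transition matrix.
\end{abstract}

\section{Introduction}

Early distributed temporal difference (TD) methods exchanged messages after each of their $T$ steps. Liu and Olshevsky \cite{LO} reduced this to one average at the end, in two models. In the \emph{global state} model every agent sees the whole state and only the rewards are private. In the \emph{local state} model the agents run independent copies of the same chain.

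Many multi-agent systems fit neither description. An agent sees its own part of the state, and perhaps its neighbors' parts, while all the parts influence one another. The value function can then depend on correlations that no agent observes. This raises three questions. When is almost no communication enough to match a centralized learner? When it is not, how much accuracy is lost? Could a moderate amount of communication, say $\sqrt T$ or $T/\log T$ bits, recover any of the loss? This paper answers all three.

\subsection{Related Literature}

\noindent{\bf Distributed TD methods:} Finite-time bounds with communication at every step appear in \cite{Doan}. One-shot averaging \cite{LO} was extended to Markov sampling and TD($\lambda$) in \cite{Tian}. For periodic or compressed communication see \cite{Khod,Mitra}, and for Q-learning with few rounds see \cite{Maity}. Communication lower bounds are known for a class of federated Q-learning algorithms \cite{SC} and for offline data divided among machines \cite{Ziomek}. In all these works, each transition is observed in full by some agent. Agents with local views are studied through value decomposition \cite{VDN,CP} and networked models \cite{Qu}, where the emphasis is on the quality of the approximation.

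\medskip
\noindent{\bf Estimation under communication constraints:} Two results are closest to ours. Amari \cite{Amari} studied zero-rate estimation with two terminals, i.i.d.\ samples and no interaction; see also \cite{HA}. He identified the relevant information as a projection onto sums of functions of the separate observations, and our matrix $J_0$ extends his. Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} showed that $B$ interactive bits estimate the correlation of a binary or Gaussian pair with squared error $\Theta(1/B)$. Lemma~\ref{lem:ip} below is a form of their bound; see also \cite{GSTW}. We include a short proof in the spirit of the Gap-Hamming arguments \cite{Vidick,Sherstov}.

\medskip
\noindent{\bf Partially observed chains:} The law of a function of a Markov chain typically determines the transition matrix only up to a similarity transformation \cite{Gilbert,Kienker}. We use a differential form of this fact.

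\subsection{Our Contribution}

Our main result, Theorem~\ref{thm:main}, gives the optimal local asymptotic error of protocols with $o(T)$ bits, including the constant, and shows that one-shot averaging approaches it. It allows any number of agents, overlapping views, unlimited interaction and Markov sampling. For i.i.d.\ sampling, Theorem~\ref{thm:iid} gives a non-asymptotic information bound at every budget. Theorem~\ref{thm:td} turns these results into a criterion that can be read off the TD(0) update, and separates the two sampling models. We know of no earlier exact characterization for interactive protocols on a partially observed Markov chain.

\section{Preliminaries}

\subsection{Markov Decision Processes}

Fixing a policy in a finite MDP gives a Markov chain with transition matrix $P$ and stationary distribution $\pi$. Its state has $m$ components, $s=(s^1,\dots,s^m)\in\cS=\cS_1\times\dots\times\cS_m$. The agents know only that $P$ belongs to a family $\{P_\beta\}$, with $\beta$ ranging over an open subset of $\mathbb R^d$.

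\begin{assumption}\label{ass:mc}
The map $\beta\mapsto P_\beta$ is a smooth embedding. There are strongly connected aperiodic digraphs $E_j$ on $\cS_j$ such that $P_\beta(s,s')>0$ exactly when $(s^j,s'^j)\in E_j$ for all $j$.
\end{assumption}

This restricts which transitions are possible. Their probabilities may couple the components arbitrarily. An example is the \emph{unrestricted model}, consisting of all transition matrices with positive entries.

Under \emph{i.i.d.\ sampling}, the data are $T$ independent transitions with law $p(s,s')=\pi(s)P(s,s')$. Under \emph{Markov sampling}, they are a stationary trajectory $s_0,\dots,s_T$.

\subsection{Temporal Difference Learning}

Fix a discount factor $\gamma\in(0,1)$, a reward function $r(s,s')$, and features $\phi(s)\in\mathbb R^K$ with linearly independent coordinates. Random rewards with finitely many values can be recorded as components of the state. The limit of TD(0) is $\theta^*=A^{-1}b$, where
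\[
A=E\big[\phi(s)(\phi(s)-\gamma\phi(s'))^T\big],\qquad b=E[r(s,s')\phi(s)],
\]
and $A$ is invertible \cite{TVR}. The goal is to estimate $\theta^*=\theta^*(\beta)$. The TD(0) update direction at this point is
\[
\psi(s,s')=\phi(s)\big(r(s,s')+\gamma\phi(s')^T\theta^*-\phi(s)^T\theta^*\big).
\]

\subsection{The Partial State Model}

There are $N$ agents. Agent $v$ observes the components in a nonempty set $I_v\subseteq\{1,\dots,m\}$, called its \emph{view}.

\begin{assumption}\label{ass:view}
Every component lies in some view. If every two elements of a set $U$ lie in a common view, then $U$ is contained in a view.
\end{assumption}

This holds for disjoint views, and for one shared component together with private ones. It also holds when each agent sees itself and its neighbors in a tree, or in a ring of length at least seven. The global state model has a shared state and private reward components; Assumption~\ref{ass:mc} then asks that all reward combinations can occur. The local state model has disjoint views and $P_\beta=Q_\beta^{\otimes N}$.

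\medskip
\noindent{\bf Protocols:} After seeing all their data, the agents write bits on a public blackboard. The previous bits and the random coins determine who writes next and when to stop. Each bit depends on the writer's data, the previous bits and the coins. A \emph{$B$-bit protocol} writes at most $B$ bits in total. We let $\Pi$ denote the bits together with all the coins, and the estimate $\hat\theta$ is any function of $\Pi$. The number of rounds is unrestricted. A protocol is \emph{one-shot} if each agent writes one message without reading the others. It is \emph{one-shot averaging} if these messages are vectors whose average is $\hat\theta$.

\subsection{The Information in Local Sums}

A \emph{local sum} is a function $\sum_v f_v$ in which $f_v$ depends only on what agent $v$ observes. We write $\cL$ for the space of local sums, on transitions or on paths as the context requires. It contains the constants.

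Let $S_T\in\mathbb R^d$ be the sum, over the $T$ observed transitions, of $\nabla_\beta\log p$ under i.i.d.\ sampling, or of $\nabla_\beta\log P$ under Markov sampling. Let $S_T^0$ be its coordinatewise $L^2$ projection onto the local sums of the whole data set. Define
\[
J=\frac1T E[S_TS_T^T],\qquad J_0=\lim_{T\to\infty}\frac1T E[S_T^0(S_T^0)^T].
\]
The matrix $J$ is the centralized Fisher information per sample, and $0\preceq J_0\preceq J$. Under i.i.d.\ sampling the projection acts on each sample separately, so one may take $T=1$. Under Markov sampling the limit exists by Lemma~\ref{lem:block}.

Fix $\beta_0$ and put $a_k=\nabla\theta_k^*(\beta_0)$. For $M\succeq0$, define
\[
\cR(M)=\sum_{k=1}^K\sup_{h\in\mathbb R^d}\big(2a_k^Th-h^TMh\big).
\]
This equals $\sum_k a_k^TM^\dagger a_k$ if every $a_k$ is in the range of $M$, and is infinite otherwise. We measure a protocol by the usual local risk
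\[
{\rm Risk}_T(c)=T\sup_{\|\beta-\beta_0\|_\infty\le c/\sqrt T}E_\beta\|\hat\theta-\theta^*(\beta)\|_2^2 .
\]
With unlimited communication, its optimal limit as $T\to\infty$ and then $c\to\infty$ is the classical efficiency bound $\cR(J)$.

\section{Analyses of Communication and Accuracy}

\subsection{The Information Carried by $B$ Bits}

Let $\cI(\beta)$ denote the Fisher information matrix of $\Pi$.

\begin{theorem}\label{thm:iid}
Suppose Assumptions \ref{ass:mc}--\ref{ass:view} hold, sampling is i.i.d., and $T\ge2$. There is a constant $C$, depending only on the state space, the views and a lower bound on the positive values of $p$, with the following properties.

(a) Every $B$-bit protocol satisfies
\[
\cI\preceq TJ_0+C(B+\log T)(J-J_0).
\]

(b) For each integer $0\le n\le T$, there is a one-shot protocol with at most $C(n+\log T)$ bits such that
\[
\cI\succeq TJ_0+n(J-J_0).
\]
\end{theorem}

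The information therefore splits into two parts. The part $TJ_0$ costs $O(\log T)$ bits in all. The remainder costs a constant number of bits for each sample's worth, however the agents interact.

\subsection{Optimality of One-Shot Averaging}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:mc}--\ref{ass:view} hold. Consider either i.i.d.\ or Markov sampling, and evaluate $J_0$ at $\beta_0$.

(a) For every $x<\cR(J_0)$, there are $\rho,c>0$ such that every sequence of protocols with at most $\rho T$ bits satisfies
\[
\liminf_{T\to\infty}{\rm Risk}_T(c)\ge x .
\]

(b) For every $x>\cR(J_0)$, there is a one-shot averaging protocol with $O(K\log T)$ bits per agent such that, for all $c$,
\[
\limsup_{T\to\infty}{\rm Risk}_T(c)\le x .
\]

(c) If $J_0\succ0$, then for every $x>\cR(J_0)$ there are $\ell$ and $\epsilon$ for which the output of Algorithm~\ref{alg} satisfies, under $\beta_0$,
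\[
\sqrt T(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma),\qquad \tr\Sigma\le x .
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{One-Shot Evaluation with Partial State}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $\epsilon>0$ and a block length $\ell$, with $\ell=1$ under i.i.d.\ sampling. Set $n_0=\lceil\log T\rceil$.
\STATE Each agent cuts its record into blocks of $\ell$ transitions. It sends the histogram of these blocks and its view of the first $n_0$ transitions.
\STATE Stack the normalized histograms into $\hat\mu$. Write $\mu(\beta)=E_\beta\hat\mu$ and $\Gamma(\beta)=\lim_T T\,{\rm Cov}_\beta(\hat\mu)$.
\STATE Choose $\tilde\beta$ so that $P_{\tilde\beta}$ is nearest, up to $1/n_0$, to the empirical transition matrix of the $n_0$ transitions.
\STATE Let $\hat\beta$ minimize $(\hat\mu-\mu(\beta))^T(\Gamma(\tilde\beta)+\epsilon I)^{-1}(\hat\mu-\mu(\beta))$ over $\|\beta-\tilde\beta\|\le n_0^{-1/4}$, taking $\hat\beta=\tilde\beta$ if there is no minimizer.
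\STATE Return $\hat\theta=\theta^*(\hat\beta)$.
\end{algorithmic}
\end{algorithm}

Parts (a) and (b) identify $\cR(J_0)$ as the optimal error at every budget between a large multiple of $\log T$ and $o(T)$. Whenever $\cR(J_0)>\cR(J)$, reaching the centralized error takes $\Theta(T)$ bits, the same order as sending all the data.

As is usual in local minimax statements, the protocols in (a) and (b) may depend on $\beta_0$. Algorithm~\ref{alg} does not use $\beta_0$, although the values of $\ell$ and $\epsilon$ needed for a given $x$ may depend on it.

\medskip
\noindent{\bf Message complexity:} Each histogram has a fixed number of entries, each at most $T$. Algorithm~\ref{alg} thus uses one round and $O(\log T)$ bits.

\subsection{When Is Almost No Communication Enough?}

Call $\psi$ \emph{decomposable} if each of its coordinates has the form
\begin{equation}\label{eq:dec}
f(s,s')+u(s')-u(s),\qquad f\in\cL,\quad u:\cS\to\mathbb R .
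\end{equation}

\begin{theorem}\label{thm:td}
Suppose Assumption \ref{ass:view} holds, and let $P$ be a point of the unrestricted model.

(a) Under Markov sampling, $\cR(J_0)=\cR(J)$ if and only if $\psi$ is decomposable.

(b) Under i.i.d.\ sampling, $\cR(J_0)<\infty$ if and only if $\psi$ is decomposable. If it is not, then for every neighborhood $\mathcal U$ of $P$ there is $c>0$ such that, for all $T$ and all $B$-bit protocols,
\[
\sup_{P'\in\mathcal U}E_{P'}\|\hat\theta-\theta^*(P')\|_2^2\ge\frac{c}{B+1}.
\]

(c) Suppose $|\cS_j|\ge3$ for all $j$. Under Markov sampling, $J_0\succ0$ for Lebesgue-almost every $P$. For almost every $P$, Algorithm~\ref{alg} with $\ell=2|\cS|$ has squared error $O(1/T)$ in probability.
\end{theorem}

\noindent{\bf Comparison to earlier work:} In the global state model, $\psi$ is the average of the agents' own TD directions, so it is decomposable. In the local state model the score itself is a local sum, so $J_0=J$. This explains the success of one-shot averaging in \cite{LO,Tian}. Part (a) is a converse: without prior knowledge of the dynamics, decomposability is the only way to match a centralized learner with sublinear communication.

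\medskip
\noindent{\bf Value decomposition:} Let $I_v=\{v\}$, $\phi(s)=(\phi_1(s^1),\dots,\phi_N(s^N))$ and $r=\frac1N\sum_v r_v(s^v)$. Suppose agent 1 has a nonconstant feature $f$, and $r_2$ is not an affine function of $\phi_2$. Then $\psi$ is not decomposable at any $P$. Indeed, setting $s'=s$ in \eqref{eq:dec} would make
\[
f(s^1)\sum_v e_v(s^v),\qquad e_v=r_v/N-(1-\gamma)\phi_v^T\theta_v^*,
\]
a local sum. But $f$ and $e_2$ are nonconstant, so this function has a nonzero mixed difference in $(s^1,s^2)$.

For this problem, squared error of order $1/T$ takes $\Omega(T)$ bits with i.i.d.\ transitions. By (c), it generically takes $O(\log T)$ bits along a trajectory. The reason is that an agent's past observations are informative about the components it cannot see, and i.i.d.\ sampling discards this information. By (a), the constant in the rate is still strictly worse than the centralized one.

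\section{Conclusion}

Among protocols with sublinear communication, one-shot averaging is asymptotically optimal, and its error is $\cR(J_0)$. In the unrestricted model under Markov sampling, this equals the centralized error exactly when the TD direction is decomposable.

These results fix the system and let $T$ grow. The constants can be exponential in the number of components, and the histograms in Algorithm~\ref{alg} have size exponential in $\ell$. We have not treated supports without product structure, or views that violate Assumption~\ref{ass:view}. The latter include number-on-the-forehead communication, where our reduction to two parties does not apply.

\appendix
\section*{Supplementary Information}

Section A bounds what a protocol can learn about a statistic orthogonal to the local sums. Sections B, C and D prove the three theorems.

\section{Notations and Preliminary Results}

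For a random variable $U$, let $\|U\|=(EU^2)^{1/2}$. Constants denoted by $C$ may change from line to line. If $S$ is the derivative in direction $h$ of the log-likelihood of all the data, then
\begin{equation}\label{eq:fisher}
h^T\cI h=\|E[S\mid\Pi]\|^2 .
\end{equation}

We use the van Trees inequality \cite{GL} in the following form. If $\beta$ has a $C^1$, compactly supported prior density with finite information matrix $\cI_{\rm pr}$, then for each $k$ and $h\ne0$,
\begin{equation}\label{eq:vt}
E(\hat\theta_k-\theta_k^*(\beta))^2\ge\frac{(E[h^T\nabla\theta_k^*(\beta)])^2}{h^T(E\,\cI(\beta)+\cI_{\rm pr})h}.
\end{equation}

\subsection{Inner Products on Rectangles}

\begin{lemma}\label{lem:ip}
Let $X,Y$ be independent and uniform on $\{-1,1\}^n$. Partition the pairs $(x,y)$ into at most $2^B$ rectangles $\mathcal X\times\mathcal Y$, and let $\Pi$ be the rectangle containing $(X,Y)$. Then, for an absolute constant $C$,
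\[
\|E[X^TY\mid\Pi]\|^2\le CB .
\]
\end{lemma}

\begin{proof}
Let $\mathcal X$ have probability $e^{-d_X}$. Let $m_X$ and $I+D_X$ be the mean and covariance of $X$ given $X\in\mathcal X$. Jensen's inequality gives, for every function $F$,
\begin{equation}\label{eq:jensen}
E[F(X)\mid X\in\mathcal X]\le d_X+\log Ee^{F(X)} .
\end{equation}
Taking $F(X)=m_X^TX$ gives $\|m_X\|_2^2\le2d_X$. Hence $\tr D_X=-\|m_X\|_2^2\ge-2d_X$.

The moment form of the Hanson--Wright inequality \cite[Section 6.2]{Ver} provides absolute constants $c_1,C_1$ such that
\[
\log Ee^{\lambda(X^TQX-\tr Q)}\le C_1\lambda^2\|Q\|_F^2
\]
for symmetric $Q$ with $\|Q\|_{\rm op}\le1$ and $|\lambda|\le c_1$. Apply \eqref{eq:jensen} with $\lambda=\pm\min\{c_1,1/(2C_1)\}$, and use $|m_X^TQm_X|\le2d_X$. For all such $Q$ and an absolute constant $\kappa$, we obtain
\[
|\langle D_X,Q\rangle|\le\kappa d_X+\tfrac12\|Q\|_F^2 .
\]
Split $D_X=D_X^+-D_X^-$ into its positive and negative parts. Since $I+D_X\succeq0$, we may take $Q=D_X^-$, which gives $\|D_X^-\|_F^2\le2\kappa d_X$. Consequently,
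\[
\langle D_X^+,Q\rangle=\langle D_X,Q\rangle+\langle D_X^-,Q\rangle\le2\kappa d_X+\|Q\|_F^2 .
\]
The same bounds hold for $\mathcal Y$. Therefore
\[
\langle D_X,D_Y\rangle\ge-\langle D_X^+,D_Y^-\rangle-\langle D_X^-,D_Y^+\rangle\ge-4\kappa(d_X+d_Y).
\]
Given the rectangle, $X$ and $Y$ remain independent, so
\[
\Var(X^TY\mid\Pi)\ge\tr\big((I+D_X)(I+D_Y)\big)\ge n-(2+4\kappa)(d_X+d_Y).
\]
The expectation of $d_X+d_Y$ is the entropy of $\Pi$, which is at most $B\log2$. Since $\Var(X^TY)=n$, the law of total variance completes the proof.
\end{proof}

\subsection{Statistics Orthogonal to the Local Sums}

\begin{proposition}\label{prop:orth}
Suppose Assumption \ref{ass:view} holds. Let $Z_1,\dots,Z_n$ be i.i.d.\ with a positive law $p$ on a finite product $\Omega=\Omega_1\times\dots\times\Omega_m$, and let agent $v$ observe the components $I_v$ of each sample. If $g$ is orthogonal to $\cL$ in $L^2(p)$, then every $B$-bit protocol satisfies
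\[
\Big\|E\Big[\sum_{t=1}^n g(Z_t)\,\Big|\,\Pi\Big]\Big\|^2\le\frac{C}{p_{\min}^2}\,B\,E[g(Z_1)^2],
\]
where $C$ depends only on $\Omega$ and the views.
\end{proposition}

\begin{proof}
The signed measure $gp$ has zero marginal on every view. Fix points $o_j\in\Omega_j$. Expand $gp$ in the tensor product of the bases
\[
\{\delta_{o_j}\}\cup\{\delta_a-\delta_{o_j}:a\ne o_j\}.
\]
Call the set of positions at which a basis element has a difference factor its \emph{type}. Taking the marginal on $I_v$ annihilates the elements whose type is not contained in $I_v$, and maps the others to distinct basis elements. So only types contained in no view occur in $gp$. By Assumption \ref{ass:view}, each such type contains components $i,j$ that no agent observes together.

Expand the other factors into point masses. This writes $gp$ as a linear combination of measures
\[
\nu=\sum_{x,y\in\{-1,1\}}xy\,\delta_{z(x,y)},
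\]
where component $i$ of $z(x,y)$ encodes $x$, component $j$ encodes $y$, and the other components are fixed. The absolute values of the coefficients sum to at most $C\|g(Z_1)\|$. By the triangle inequality, it suffices to prove the bound $CB/p_{\min}^2$ for $g=\nu/p$.

We generate the samples as a mixture. With probability $4p_{\min}$, set $W_t=*$ and $Z_t=z(X_t,Y_t)$, where $X_t,Y_t$ are independent uniform signs. Otherwise draw $Z_t$ from the remaining mass of $p$, and set $W_t=Z_t$. Put
\[
U=\sum_{t:W_t=*}X_tY_t .
\]
Bayes' rule gives $E[U\mid Z_1,\dots,Z_n]=p_{\min}\sum_t g(Z_t)$. Hence
\[
p_{\min}\Big\|E\Big[\sum_t g(Z_t)\,\Big|\,\Pi\Big]\Big\|=\|E[U\mid\Pi]\|\le\|E[U\mid\Pi,W]\| .
\]
Given $W$ and the coins, each agent's data are a function of the signs $X_t$ alone or of the signs $Y_t$ alone. The transcripts therefore partition the sign vectors into at most $2^B$ rectangles, and Lemma~\ref{lem:ip} applies.
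\end{proof}

\section{Proof of Theorem \ref{thm:iid}}

Fix $h$. Write $h^T\nabla\log p=g_0+g_1$, with $g_0\in\cL$ and $g_1\perp\cL$. Both have mean zero, and their variances are $h^TJ_0h$ and $h^T(J-J_0)h$. Let $U_0$ and $U_1$ be their sums over the $T$ samples.

\medskip
\noindent{\bf Proof of part (a):} Append each agent's histogram to the transcript. The result $\Pi'$ has at most $B+C\log T$ bits and determines $U_0$. Thus
\[
E\big[U_0E[U_1\mid\Pi']\big]=E[U_0U_1]=0 .
\]
By \eqref{eq:fisher},
\[
h^T\cI h\le\|U_0\|^2+\|E[U_1\mid\Pi']\|^2 .
\]
Apply Proposition~\ref{prop:orth}, with $\Omega_j=E_j$, to the last term.

\medskip
\noindent{\bf Proof of part (b):} Each agent sends its first $n$ observations and its histogram. The transcript determines $U=U_0+\sum_{t\le n}g_1(Z_t)$, where $Z_t$ is the $t$-th transition. Since $E[(U_0+U_1)U]=\|U\|^2$, the Cauchy--Schwarz inequality gives
\[
h^T\cI h\ge\|U\|^2=Th^TJ_0h+nh^T(J-J_0)h .\tag*{$\square$}
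\]

\section{Proof of Theorem \ref{thm:main}}

To apply Proposition~\ref{prop:orth} to a trajectory, we will reveal the full state at every $\ell$-th step. The agents cannot afford to communicate these states. We must therefore show that revealing them adds only $o(\ell)$ per block to the information in local sums.

\subsection{Removing the Endpoints of a Block}

Consider Markov sampling at $\beta_0$, and fix $h$. Let $g=h^T\nabla\log P$ and $\sigma^2=h^TJh$, and abbreviate $h^TS_\ell$ to $S_\ell$. For endpoints $w=(s_0,s_\ell)$ of positive probability, define
\[
d_\ell(w)=\min_{f\in\cL}E[(S_\ell-f)^2\mid w],\qquad d_\ell=\min_w d_\ell(w),\qquad \bar d_\ell=E\,d_\ell(w).
\]
Also let $D_\ell=\min_{f\in\cL}\|S_\ell-f\|^2$. Then $0\le d_\ell\le\bar d_\ell\le D_\ell\le\ell\sigma^2$.

A \emph{block statistic} $F_T$ is the sum of a fixed $f\in\cL$ over the $\lfloor T/\ell\rfloor$ consecutive blocks of $\ell$ transitions.

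\begin{lemma}\label{lem:block}
The limit $\Delta=\lim_T D_T/T$ exists and equals $\sup_\ell\bar d_\ell/\ell$. Hence $J_0$ is well defined and $\Delta=h^T(J-J_0)h$. Moreover, for each $\eta>0$ there is a block statistic with
\[
\limsup_{T\to\infty}\frac1T\Var(h^TS_T^0-F_T)\le\eta .
\]
\end{lemma}

\begin{proof}
\emph{Lower bound on $D_T$.} Fix $\ell$ and let $n=\lfloor T/\ell\rfloor$. Let $W$ record $s_0,s_\ell,\dots,s_{n\ell}$ and all later states. Given $W$, the blocks are independent. Let $G_i$ be the residual of the score of block $i$ after projection onto $\cL$, under the law given its endpoints. Put
\begin{equation}\label{eq:G}
G=\sum_{i=1}^nG_i,\qquad\text{so that}\qquad \|G\|^2=E[GS_T]=n\bar d_\ell .
\end{equation}
Conditioning on $W$ and the other blocks shows that each $G_i$ is orthogonal to every local sum of the trajectory. So $D_T\ge n\bar d_\ell$, and
\begin{equation}\label{eq:lower}
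\liminf_T D_T/T\ge\bar d_\ell/\ell\qquad\text{for every }\ell .
\end{equation}

\emph{One local sum for all endpoints.} Choose $k$ such that each $E_j$ has a path of length exactly $k$ between any two vertices. Let $q$ be the smallest positive entry of $P$. For $\ell\ge k$, all entries of $P^\ell$ are at least $q^k$. Since $0\le d_\ell\le\ell\sigma^2$, infinitely many $\ell\ge k$ satisfy
\[
d_{\ell+2k}\le d_\ell+2k\sigma^2+1 .
\]
Fix one of them. The constants below do not depend on it.

Let $w^*$ and $F\in\cL$ attain $d_{\ell+2k}$, and put $R^*=S_{\ell+2k}-F$. Let $u$ record the first $k$ and the last $k$ transitions of a path with endpoints $w^*$. Given $u$, the middle of the path is a block of length $\ell$ conditioned on its own endpoints, and $R^*$ is its score minus a local sum. As $\cL$ contains the constants,
\[
\Var(R^*\mid u)\ge d_\ell\qquad\text{for every }u .
\]
On the other hand, $E[(R^*)^2\mid u]$ averages to $d_{\ell+2k}$ given $w^*$, and each possible $u$ has conditional probability at least $q^{3k}$. It follows that
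\begin{equation}\label{eq:every}
\Var(R^*\mid u)\le d_\ell+C,\qquad |E[R^*\mid u]|\le C\qquad\text{for every }u .
\end{equation}

Now extend any path of length $\ell$ by $k$ steps on each side, so that its endpoints become $w^*$. Do this separately in each $E_j$, by a fixed rule that depends only on the $j$-th components of the original endpoints. An agent's view of the extension is then determined by its view of the original path. Hence
\[
f(\text{path})=F(\text{extended path})
\]
is a local sum. The residual $R=S_\ell-f$ differs from the value of $R^*$ on the extension by a function of the endpoints bounded by $2k\max|g|$. So \eqref{eq:every} gives
\[
\Var(R\mid w)\le d_\ell+C,\qquad |E[R\mid w]|\le C\qquad\text{for every }w .
\]

\emph{Upper bound on $D_T$.} Let $F_T$ be the block statistic of $f$, and let $R_i$ be the residual on block $i$. Then
\[
\Var\Big(\sum_iR_i\Big)=\sum_iE\Var(R_i\mid W)+\Var\Big(\sum_iE[R_i\mid W]\Big)\le n(d_\ell+C)+Cn .
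\]
For the last term, we used that $E[R_i\mid W]$ is a bounded function of the endpoints of block $i$. Since $P^\ell\ge q^k$ entrywise, the covariances of these functions decay geometrically, uniformly in $\ell$. Therefore, for infinitely many $\ell$,
\[
\limsup_T\frac{D_T}T\le\limsup_T\frac{\Var(S_T-F_T)}T\le\frac{\bar d_\ell+C}\ell .
\]
Together with \eqref{eq:lower}, this proves the first assertion. Since $D_T=T\sigma^2-\|h^TS_T^0\|^2$ for every $h$, the limit defining $J_0$ exists. The last assertion follows on taking $\ell$ large, because
\[
\Var(S_T-F_T)=D_T+\Var(h^TS_T^0-F_T).\qedhere
\]
\end{proof}

\subsection{The Three Parts of the Theorem}

\noindent{\bf Proof of part (a):} We first show that for each $h$ and $\eta>0$ there is $\rho>0$ such that protocols with at most $\rho T$ bits satisfy, for every $c$,
\begin{equation}\label{eq:unif}
\limsup_T\ \sup_{\|\beta-\beta_0\|_\infty\le c/\sqrt T}\frac{h^T\cI(\beta)h}T\le h^TJ_0h+\eta .
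\end{equation}
Under i.i.d.\ sampling, this follows from Theorem~\ref{thm:iid}(a) and the continuity of $J_0$ in $\beta$.

Under Markov sampling, Lemma~\ref{lem:block} provides $\ell$ such that $\sigma^2-\bar d_\ell/\ell\le h^TJ_0h+\eta/2$ at $\beta_0$. Construct $G$ as in \eqref{eq:G}, but at the parameter $\beta$. The full score is $S=S_T+h^T\nabla\log\pi(s_0)$, and
\[
\|S-G\|^2=T\sigma^2-\lfloor T/\ell\rfloor\bar d_\ell+O(1).
\]
Split $G=\sum_wG^{(w)}$ according to the endpoints of the blocks. Given $W$, the blocks with endpoints $w$ are i.i.d.\ and independent of all other blocks. By Assumption \ref{ass:mc}, their support is a product over components. Apply Proposition~\ref{prop:orth} conditionally on $W$, treating the other blocks as coins. This gives $\|E[G^{(w)}\mid\Pi]\|^2\le C_\ell B$.

There are at most $|\cS|^2$ values of $w$. So \eqref{eq:fisher} and the triangle inequality yield
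\[
\sqrt{h^T\cI(\beta)h/T}\le\sqrt{\sigma^2-\bar d_\ell/\ell+O(1/T)}+|\cS|^2\sqrt{C_\ell\,\rho}.
\]
The constants are uniform near $\beta_0$. For fixed $\ell$, both $\sigma^2$ and $\bar d_\ell$ are continuous in $\beta$, the latter because it comes from least squares on a fixed space with positive continuous weights. Taking $\rho$ small proves \eqref{eq:unif}.

Now choose nonzero $h_k$ with $\sum_k(2a_k^Th_k-h_k^TJ_0h_k)>x$. Place a product of squared-cosine densities on the cube $\|\beta-\beta_0\|_\infty\le c/\sqrt T$, so that $\cI_{\rm pr}\preceq(10T/c^2)I$. Combining \eqref{eq:vt} and \eqref{eq:unif} with $y^2/z\ge2y-z$ for $z>0$, we get
\[
\liminf_T{\rm Risk}_T(c)\ge\sum_k\Big(2a_k^Th_k-h_k^TJ_0h_k-\eta-\frac{10\|h_k\|_2^2}{c^2}\Big).
\]
The right side exceeds $x$ when $\eta$ is small and $c$ is large.

\medskip
\noindent{\bf Proof of part (b):} Since $\cR(J_0)<\infty$, there are $h_k$ with $J_0h_k=a_k$, and $\cR(J_0)=\sum_kh_k^TJ_0h_k$. For a block statistic $F$, define its slope and asymptotic variance at $\beta_0$ by
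\[
\lambda(F)=\lim_T\frac1T\nabla E_\beta F_T,\qquad \tau(F)^2=\lim_T\frac1T\Var(F_T).
\]
We claim that for each $k$ there is $F^k$ with $\lambda(F^k)=a_k$ and with $\tau(F^k)^2$ arbitrarily close to $h_k^TJ_0h_k$. Under i.i.d.\ sampling, take $F_T^k=h_k^TS_T^0$.

Under Markov sampling, differentiating the likelihood gives
\begin{equation}\label{eq:slope}
\lambda(F)=\lim_T\frac1T{\rm Cov}(F_T,S_T^0),
\end{equation}
because $F_T\in\cL$ and the initial state contributes only $O(\sqrt T)$. Apply Lemma~\ref{lem:block} to $h_k$. It gives block statistics whose slopes tend to $a_k$ and whose asymptotic variances tend to $h_k^TJ_0h_k$.

It remains to make the slope exact. By passing to a common multiple of the block lengths, we see that block statistics form a vector space, up to bounded remainders. Their slopes form a subspace of $\mathbb R^d$, which is closed and hence contains $a_k$. Fix finitely many block statistics whose slopes are a basis of this subspace. Adding a combination of them makes the slope equal to $a_k$. The coefficients tend to zero, and so does the change in $\tau$. This proves the claim.

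Define
\[
\hat\theta_k=\theta_k^*(\beta_0)+\frac1T\big(F_T^k-E_{\beta_0}F_T^k\big).
\]
Since $\lambda(F^k)=a_k$, its bias is $O(1/T)$ on the cube $\|\beta-\beta_0\|_\infty\le c/\sqrt T$. The chains near $\beta_0$ mix at a uniform geometric rate, so $T\Var_\beta(\hat\theta_k)\to\tau(F^k)^2$ uniformly on that cube. The limiting risk is $\sum_k\tau(F^k)^2$, which can be made smaller than $x$.

Finally, $\hat\theta$ is a local sum. It is the average of $N$ bounded vectors, one computed by each agent. Rounding them to precision $1/T$ takes $O(K\log T)$ bits each and does not change the limit.

\medskip
\noindent{\bf Proof of part (c):} Apply the claim in (b) to the $a_k$ and to the standard basis of $\mathbb R^d$, and take a common block length $\ell$. Each of the resulting statistics satisfies $F_T/T=y^T\hat\mu+O(1/T)$ for a fixed vector $y$. If $M$ is the Jacobian of $\mu$ at $\beta_0$, then $\lambda(F)=M^Ty$ and $\tau(F)^2=y^T\Gamma y$. So $M$ is injective, and for small $\epsilon$ there are vectors $y_k$ with
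\[
M^Ty_k=a_k,\qquad\sum_ky_k^T(\Gamma+\epsilon I)y_k\le x .
\]

By Assumption \ref{ass:mc}, $\tilde\beta-\beta_0=O_P(n_0^{-1/2})$. With probability tending to one, the shrinking ball in step 5 therefore contains the ball of radius $n_0^{-1/4}/2$ about $\beta_0$. Comparing the objective at $\hat\beta$ and at $\beta_0$, and using the injectivity of $M$, gives $\hat\beta-\beta_0=O_P(T^{-1/2})$. In particular, $\hat\beta$ is an interior minimizer.

Put $\Lambda=(\Gamma+\epsilon I)^{-1}$. The first-order condition gives
\[
\hat\theta_k-\theta_k^*=z_k^T(\hat\mu-\mu)+o_P(T^{-1/2}),\qquad z_k=\Lambda M(M^T\Lambda M)^{-1}a_k .
\]
The vector $z_k$ minimizes $z^T(\Gamma+\epsilon I)z$ subject to $M^Tz=a_k$. The central limit theorem for finite Markov chains now gives the result, with $\tr\Sigma=\sum_kz_k^T\Gamma z_k\le x$. \hfill$\square$

\section{Proof of Theorem \ref{thm:td}}

A dot denotes the derivative along a direction in the unrestricted model. Differentiating $A\theta^*=b$ gives
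\begin{equation}\label{eq:deriv}
A\dot\theta^*=\sum_{s,s'}\dot p(s,s')\,\psi(s,s').
\end{equation}

\noindent{\bf Proof of part (a):} Since $E\psi=0$, the Poisson equation provides functions $u_k$ such that
\[
g_k(s,s')=\psi_k(s,s')+u_k(s')-u_k(s)
\]
satisfies $E[g_k\mid s]=0$. Then $g_k$ is the score of the direction $h_k$ given by $\dot P(s,s')=P(s,s')g_k(s,s')$.

The two marginals of $\dot p$ agree. So, along any direction with score $g$, the $k$-th coordinate of \eqref{eq:deriv} equals $\sum\dot p\,g_k=E[gg_k]$. As $A$ is invertible, the vectors $J^{-1}a_k$ span the same space as the $h_k$.

For $h=J^{-1}a_k$, the $k$-th term of $\cR(J_0)-\cR(J)$ is at least $h^T(J-J_0)h$, and it vanishes if $(J-J_0)h=0$. Thus $\cR(J_0)=\cR(J)$ exactly when the limit $\Delta$ of Lemma~\ref{lem:block} is zero for every $g_k$.

If $\psi$ is decomposable, the sum of $g_k$ along a path differs from a local sum by a bounded amount, so $\Delta=0$. Conversely, if $\Delta=0$, then $\bar d_2=\bar d_3=0$. Fix a state $o$ and consider paths from $o$ to $o$. Both
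\[
g_k(o,s)+g_k(s,s')+g_k(s',o)\qquad\text{and}\qquad g_k(o,s')+g_k(s',o)
\]
are then local sums. Their difference is $g_k(s,s')+g_k(o,s)-g_k(o,s')$, so $\psi_k$ has the form \eqref{eq:dec}.

\medskip
\noindent{\bf Proof of part (b):} Parametrize the model by $p$, which ranges over the positive laws on $\cS\times\cS$ with equal marginals. The tangent directions are the signed measures $\dot p$ that annihilate the constants and all functions $u(s')-u(s)$. Such a direction lies in the kernel of $J_0$ exactly when it also annihilates $\cL$.

We have $\cR(J_0)<\infty$ exactly when $\dot\theta^*=0$ on this kernel. By \eqref{eq:deriv} and finite-dimensional duality, this holds exactly when $\psi$ is decomposable.

If $\psi$ is not decomposable, choose $\dot p$ in the kernel with $\dot\theta_k^*\ne0$ for some $k$, and put $p_t=p+t\dot p$. Choose $t_0>0$ small enough that, for $|t|\le t_0$, the law $p_t$ is positive, its chain lies in $\mathcal U$, and the derivative of $\theta_k^*$ in $t$ stays bounded away from zero. For each such $t$, the score $\dot p/p_t$ is orthogonal to $\cL$ in $L^2(p_t)$. By Proposition~\ref{prop:orth}, the Fisher information of $\Pi$ about $t$ is at most $CB$, uniformly in $t$ and $T$. Now apply \eqref{eq:vt} with a fixed prior on $[-t_0,t_0]$.

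\medskip
\noindent{\bf Proof of part (c):} Let $n=|\cS|$. We show that for almost every $P$ the following holds: if every word of length at most $2n+1$ observed by any agent has zero derivative of its probability, then $\dot P=0$.

This is enough. It says that the Jacobian of $\mu$ is injective for $\ell=2n$, so the argument for Theorem~\ref{thm:main}(c) gives the stated rate. Also, $J_0h=0$ implies $h^T\lambda(F)=0$ for every block statistic, by \eqref{eq:slope} and the Cauchy--Schwarz inequality. This forces $h=0$.

\emph{One agent.} Fix $v$. Let $D_x$ be the diagonal indicator matrix of the states that agent $v$ sees as $x$, and put $M_x=D_xP$. For a word $\alpha=x_1\cdots x_t$, put $M_\alpha=M_{x_1}\cdots M_{x_t}$. Its probability is $\pi^TM_\alpha\mathbf 1$. Consider the following condition.
\begin{itemize}
\item[(G1)] $P$ is invertible, and for each $v$ there are $n$ words $\alpha$ of length $n$ such that the rows $\pi^TM_\alpha$ form an invertible matrix $L$ and the columns $M_\alpha\mathbf 1$ form an invertible matrix $R$.
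\end{itemize}
The entries of $LR$, $LM_xR$ and $L\mathbf 1$ are probabilities of words of length at most $2n+1$. Under (G1), both $L\mathbf 1$ and
\[
LM_xL^{-1}=(LM_xR)(LR)^{-1}
\]
therefore have zero derivative. With $H_v=L^{-1}\dot L$, this means that $H_v\mathbf 1=0$ and $D_x\dot P=D_xPH_v-H_vD_xP$. Summing over $x$ gives
\begin{equation}\label{eq:comm}
\dot P=PH_v-H_vP .
\end{equation}
Substituting back and cancelling $P$ gives $D_xH_v=H_vD_x$. Hence $H_v(s,s')=0$ whenever agent $v$ can distinguish $s$ from $s'$.

\emph{Comparing agents.} Call two states \emph{opposite} if they differ in every component. Consider a second condition.
\begin{itemize}
\item[(G2)] If $Q$ commutes with $P$, satisfies $Q\mathbf 1=0$, and vanishes on all opposite pairs, then $Q=0$.
\end{itemize}
By \eqref{eq:comm}, each difference $H_u-H_v$ has these three properties. Under (G2), all the $H_v$ are therefore equal to one matrix $H$. Any two distinct states are distinguished by some agent, so $H$ is diagonal. Since $H\mathbf 1=0$, we get $H=0$ and $\dot P=0$.

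\emph{Both conditions hold almost everywhere.} Each condition is ensured by the nonvanishing of determinants that are rational functions on the affine space $\{P:P\mathbf 1=\mathbf 1\}$. A rational function that is not identically zero vanishes only on a null set. So it suffices to give one example of (G1) for each $v$, and one example of (G2).

For (G1), let $P$ be a cyclic permutation of $\cS$, ordered so that the states which agent $v$ sees as one fixed symbol are consecutive. They form a nonempty proper arc, so the $n$ starting states produce distinct words of length $n$. For these words, $L=I/n$ and $R=I$.

For (G2), note that the graph of opposite pairs is connected, since $|\cS_j|\ge3$. Take a spanning tree with root $o$, and let $s^+$ denote the parent of $s\ne o$. Choose distinct numbers $\lambda_s\in(0,1)$ for $s\ne o$, and let $\lambda_o=1$. Set $P(s,s)=\lambda_s$ and $P(s,s^+)=1-\lambda_s$. The eigenvalues of $P$ are distinct, so any $Q$ commuting with $P$ equals $f(P)$ for a polynomial $f$. Then
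\[
0=Q(s,s^+)=(1-\lambda_s)\,\frac{f(\lambda_s)-f(\lambda_{s^+})}{\lambda_s-\lambda_{s^+}}\qquad\text{for all }s\ne o .
\]
So $f$ is constant on the spectrum of $P$. Since $Q\mathbf 1=f(1)\mathbf 1=0$, we conclude that $Q=0$. \hfill$\square$

\end{document}
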